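# The minimax rate for diagonal ill-posed problems of power type: a proof by exchanging signal and noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nussbaum and Pereverzev determined the order of the minimax error of inverse estimation in a Hilbert scale when the operator, the scale and the Gaussian noise are simultaneously diagonal, with coefficients of power order. We give a self-contained proof of their theorem in which the lower bound comes from averaging one triangle inequality. The signal is taken to be an independent copy of the leading part of the noise, so exchanging the two leaves the data unchanged. No densities or tests occur, and the proof applies to any i.i.d. noise coordinates with mean zero and variance one.

*Mathematics Subject Classification.* 62G05, 62C20, 65J20.

*Key words and phrases.* Inverse estimation, Hilbert scales, minimax lower bound, exchangeability, spectral cut-off.

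---

**1.** Let $A$ be a compact injective operator on a real separable Hilbert space $X$. An element $x$ of a known set $\mathfrak M\subset X$ is to be estimated from

$$y=Ax+\delta\xi ,\tag{1}$$

where $\xi$ is a noise and $\delta>0$ is small. For random $\xi$ the best attainable accuracy is

$$e^{\rm stoc}_\delta(A,\mathfrak M,\xi)=\inf_{\hat x}\sup_{x\in\mathfrak M}\big(\mathbf E\|x-\hat x(y)\|^2\big)^{1/2},$$

the infimum being over all measurable estimators. Nussbaum and Pereverzev (1999) considered a ball $X_s^R$ of a Hilbert scale, an operator smoothing by $a$ steps of that scale, and a Gaussian noise $\xi^\beta$ of smoothness $\beta\in[0,a]$. Under the diagonality and power-order assumptions recalled in Section 2, their main result (Theorem 1 there) is

$$e^{\rm stoc}_\delta(A,X_s^R,\xi^\beta)\asymp\delta^{\frac{s}{s+a-\beta+1/2}},\qquad\delta\to0.\tag{2}$$

The upper bound in (2) is a bias–variance computation. The substance is the lower bound, which must cover nonlinear estimators. Nussbaum and Pereverzev obtain it from a result for the sequence model quoted from Korostelev and Tsybakov (1993) and Belitser and Levit (1995).

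Several proofs of such results are available. Pinsker (1980) computes the Bayes risk of a Gaussian prior and corrects for its mass outside the ellipsoid. Belitser and Levit (1995) use the van Trees inequality. Packing arguments with Fano's inequality are presented in Tsybakov (2009) and, for general convex sets, in Pathak and Zhivotovskiy (2026). The simplest earlier proof known to us inscribes a hyperrectangle in the ellipsoid; see Assouad (1983), Donoho, Liu and MacGibbon (1990) and, for inverse problems, Ding and Mathé (2017). In its most economical form it averages the risk over the $2^n$ vertices and splits the loss into coordinates. It then reduces each coordinate to a problem with two hypotheses, which is solved by bounding the overlap of two shifted normal laws.

For deterministic noise, $\|\xi\|\le1$, much less is needed. If $x,x'\in\mathfrak M$ and $\|Ax\|,\|Ax'\|\le\delta$, then in the data $y=Ax+Ax'$ either summand may be the noise. By the triangle inequality, every method errs by at least $\|x-x'\|/2$ in one of the two cases. For $x'=-x$ this is the classical bound by the modulus of continuity; see Ivanov, Vasin and Tanana (1978).

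The purpose of this note is to show that the same argument proves the lower bound in (2). If signal and noise are independent and identically distributed, again either summand may be the noise. Thus no family of hypotheses has to be constructed, no reduction to one-dimensional problems is made, and no two probability laws are compared. Normality is not used either: (2) holds for all i.i.d. noise coordinates with mean zero and variance one.

Two ingredients are borrowed. The symmetry of two i.i.d. summands is familiar from the textbook identity $\mathbf E(u\mid u+u')=(u+u')/2$; for its role in Bayesian estimation see Akyol, Viswanatha and Rose (2012). The use of a random signal that may leave $\mathfrak M$, at the cost of a correction term, is taken from Pinsker (1980). We have not found the resulting proof in the literature. Like (2), it concerns the order only, and it does not give Pinsker's exact constant.

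Section 3 contains the whole proof of (2). Sections 4 and 5 deduce the other two theorems of Nussbaum and Pereverzev.

**2.** Let $L$ be an unbounded, self-adjoint, strictly positive operator in $X$. It generates the Hilbert scale $\{X_\mu\}$ with norms $\|x\|_\mu=\|L^\mu x\|$. For $s\ge0$ and $R>0$ put $X_s^R=\{x:\|x\|_s\le R\}$. The notation $p\asymp q$ means that $p/q$ lies between two positive constants independent of $\delta$ and of the indices $k,n$.

We make the assumptions of Nussbaum and Pereverzev (1999). For some $a,d_1,d_2>0$,

$$d_1\|x\|_{-a}\le\|Ax\|\le d_2\|x\|_{-a},\qquad x\in X,\tag{3}$$

and for some orthonormal bases $\{\psi_k\}$, $\{\varphi_k\}$ and positive numbers $l_k,a_k$,

$$L^{-1}\psi_k=l_k\psi_k,\qquad A\psi_k=a_k\varphi_k,\qquad l_k\asymp k^{-1}.\tag{4}$$

Taking $x=\psi_k$ in (3) gives $a_k\asymp k^{-a}$.

The noise $\xi=\xi^\beta$ need not belong to $X$. It is specified by its coordinates

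$$(\xi^\beta,\varphi_k)=\lambda_k\xi_k,\qquad\lambda_k\asymp k^{-\beta},\qquad \xi_k\ \text{i.i.d.},\quad\mathbf E\xi_k=0,\quad\mathbf E\xi_k^2=1.\tag{5}$$

The noise in (2) is the case $\xi_k\sim N(0,1)$. Observing (1) means observing all the coordinates $(y,\varphi_k)$ or, after division by $a_k$, the sequence

$$z_k=x_k+\delta\sigma_k\xi_k,\qquad x_k=(x,\psi_k),\quad\sigma_k=\lambda_k/a_k\asymp k^{a-\beta}.\tag{6}$$

Let $P_n$ be the orthogonal projector onto $H_n=\operatorname{span}\{\psi_1,\dots,\psi_n\}$. Since $\|x\|_s^2=\sum l_k^{-2s}x_k^2$ and $l_k^{-2s}\asymp k^{2s}$, there are $c_1,c_2>0$ such that for all $n\ge1$

$$\{x\in H_n:\|x\|\le c_1n^{-s}\}\ \subset\ X_s^R\ \subset\ \{x:\|x-P_nx\|\le c_2n^{-s}\}.\tag{7}$$

**3.** The following lemma is the stochastic form of the deterministic argument in Section 1. In the application, $u$ is the noise in the first $n$ coordinates and $w$ is the remaining noise.

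LEMMA 1. *Let $u,u',w$ be independent random elements, where $u$ and $u'$ have the same law on $H_n$ and $\mathbf E\|u\|^2<\infty$. Let $\rho>0$, and let $T$ be a measurable $X$-valued map such that*

$$\mathbf E\|x-T(x+u,w)\|\le r\qquad\text{for all }x\in H_n\text{ with }\|x\|\le\rho.\tag{8}$$

*Then*

$$\mathbf E\|u-u'\|\le 2r+\frac4\rho\,\mathbf E\|u\|^2 .$$

PROOF. Put $\hat x=T(u+u',w)$. For every outcome,

$$\|u-u'\|\le\|u-\hat x\|\,\mathbf 1_{\{\|u\|\le\rho\}}+\|u'-\hat x\|\,\mathbf 1_{\{\|u'\|\le\rho\}}+\frac2\rho\big(\|u\|^2+\|u'\|^2\big).$$

Indeed, if $M=\max(\|u\|,\|u'\|)\le\rho$, this follows from the triangle inequality, and otherwise $\|u-u'\|\le2M\le2M^2/\rho$.

Take expectations. Conditionally on $u$, we may apply (8) with signal $u$ and noise $u'$, so the first term on the right has mean at most $r$. So has the second, with signal $u'$ and noise $u$. ∎

THEOREM 1. *Assume (3)–(5), and let $s\ge0$, $R>0$ and $0\le\beta<a+1/2$. Then, as $\delta\to0$,*

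$$e_\delta^{\rm stoc}(A,X_s^R,\xi^\beta)\asymp\delta^{\frac s{s+a-\beta+1/2}} .$$

*The constants depend on the law of $\xi_1$ only through $m=\mathbf E|\xi_1-\xi_2|>0$. In particular, (2) holds for Gaussian noise and every $\beta\in[0,a]$.*

PROOF. Put $b=a-\beta+1/2>0$ and

$$u=\delta\sum_{k\le n}\sigma_k\xi_k\psi_k,\qquad v_n=(\mathbf E\|u\|^2)^{1/2}=\delta\Big(\sum_{k\le n}\sigma_k^2\Big)^{1/2}\asymp\delta n^{b}.\tag{9}$$

Fix $c_3$ with $v_n\le c_3\delta n^b$ for all $n$, and let $n$ be the largest integer with $8c_3\delta n^{s+b}\le mc_1$. For small $\delta$ we have $n\ge1$ and $n\asymp\delta^{-1/(s+b)}$. With $\rho=c_1n^{-s}$ it follows that

$$v_n\le m\rho/8,\qquad v_n\asymp n^{-s}\asymp\delta^{\frac s{s+b}}.\tag{10}$$

*Upper bound.* The estimator $\sum_{k\le n}z_k\psi_k=P_nx+u$ has mean squared error $\|x-P_nx\|^2+v_n^2$. By (7), this is at most $c_2^2n^{-2s}+v_n^2$ on $X_s^R$.

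*Lower bound.* Take any estimator whose root mean squared error on $X_s^R$ is at most $r$. For $x\in H_n$ the data (6) consist of $x+u$ and $w=(\delta\sigma_k\xi_k)_{k>n}$. Hence (8) holds, by (7) and the Cauchy–Schwarz inequality. Let $u'$ be a copy of $u$ independent of $(u,w)$. The inequality $\|\mathbf EZ\|\le\mathbf E\|Z\|$, applied to the vector $Z$ with coordinates $|(u-u',\psi_k)|$, gives $mv_n\le\mathbf E\|u-u'\|$. By Lemma 1 and (10),

$$mv_n\le2r+\frac{4v_n^2}{\rho}\le2r+\frac{mv_n}2,$$

so $r\ge mv_n/4$.

By (10), both bounds have the asserted order. ∎

For $\beta=1/2$ the exponent becomes $s/(s+a)$, the deterministic exponent of Natterer (1984). Nussbaum and Pereverzev pointed out this agreement of the rates. We now see that the two lower bounds also have a common proof.

The proof is not a reformulation of an argument with finitely many hypotheses, because Theorem 1 covers noises for which every such argument fails. The following example shows this and is not needed elsewhere. There is a Cantor set in $\mathbb R$ that is linearly independent over $\mathbb Q$ (Rudin (1962), Ch. 5). Such a set meets each of its nontrivial translates in at most one point, and the same is true of its affine images. A suitable affine image $K$ carries a nonatomic law with mean zero and variance one. Let the $\xi_k$ have this law. Then the condition

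$$(z_k-x_k)/(\delta\sigma_k)\in K\quad\text{for all }k$$

holds almost surely when $x$ is the true signal, and fails almost surely for any other fixed $x$. So the minimax error over every finite subset of $X_s^R$, including the vertices of any finite-dimensional hyperrectangle, is zero. Over $X_s^R$ itself it has the order given by Theorem 1.

**4.** The spectral cut-off scheme with threshold $\alpha>0$ is

$$x_\delta^\alpha=\sum_{k:\,a_k\ge\alpha}z_k\psi_k .$$

The $a_k$ need not be monotone, so it may differ from the estimator used above. Its optimality follows from the usual computation, as in Theorem 2 of Nussbaum and Pereverzev (1999). We keep the notation $b=a-\beta+1/2$.

THEOREM 2. *Under the assumptions of Theorem 1, with $\alpha=\delta^{a/(s+b)}$ and $\delta\to0$,*

$$\sup_{x\in X_s^R}\big(\mathbf E\|x-x_\delta^\alpha\|^2\big)^{1/2}\asymp\delta^{\frac s{s+b}}.$$

PROOF. Since $a_k\asymp k^{-a}$, there are integers $n_1\asymp n_2\asymp\alpha^{-1/a}=\delta^{-1/(s+b)}$ such that

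$$\{1,\dots,n_1\}\subset\{k:a_k\ge\alpha\}\subset\{1,\dots,n_2\}.$$

By (7) and (9), for $x\in X_s^R$,

$$\mathbf E\|x-x_\delta^\alpha\|^2=\sum_{a_k<\alpha}x_k^2+\delta^2\sum_{a_k\ge\alpha}\sigma_k^2\le c_2^2n_1^{-2s}+v_{n_2}^2\asymp\delta^{\frac{2s}{s+b}}.$$

Theorem 1 gives the reverse inequality. ∎

**5.** Finally, suppose that only $n$ linear measurements $(f_1,y),\dots,(f_n,y)$, with $f_i\in X$, may be used. Here $(f,y)=\sum_k(f,\varphi_k)(y,\varphi_k)$. This series converges almost surely, since its noise terms are independent and centred, with summable variances. Let $\Delta_{n,\delta}$ be the infimum of the worst-case root mean squared error on $X_s^R$ over all fixed designs $f_1,\dots,f_n$ and all estimators linear in these measurements.

The next statement extends Theorem 3 of Nussbaum and Pereverzev (1999) to the noise (5). We use the standard null-space argument of information-based complexity; see Traub, Wasilkowski and Woźniakowski (1988).

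THEOREM 3. *Under the assumptions of Theorem 1 there is $c>0$ such that, for all sufficiently small $\delta$ and all $n\ge1$,*

$$\Delta_{n,\delta}\ge c\big(n^{-s}+\delta^{\frac s{s+b}}\big).$$

*The bound remains valid if all measurable functions of the $n$ measurements are allowed as estimators.*

PROOF. Given a design, choose $x\in H_{n+1}$ with $(f_i,Ax)=0$ for $i=1,\dots,n$ and $\|x\|=c_1(n+1)^{-s}$. By (7), both $x$ and $-x$ lie in $X_s^R$. They produce the same measurements and hence the same estimate $\hat x$. Since $2\|x\|\le\|x-\hat x\|+\|x+\hat x\|$, the root mean squared error at one of them is at least $c_1(n+1)^{-s}$. The worst-case error is also at least $e_\delta^{\rm stoc}(A,X_s^R,\xi^\beta)$. Averaging the two bounds and applying Theorem 1 proves the assertion. ∎

Thus, for $s>0$, the optimal order of accuracy requires at least a constant multiple of $\delta^{-1/(s+b)}$ measurements. The estimators of Theorems 1 and 2 use a number of this order.
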